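# A Short Likelihood-Ratio Proof of Consistency for Neural B-Spline Competing-Risks Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural competing-risks models are often trained on a censored likelihood combined with a ranking loss. The M2M-FSurv paper proves that a feedforward B-spline estimator of this kind is consistent. Its assumptions are conditionally independent censoring with positive follow-up probability, two-sided density bounds, a survival lower bound, a log covering number of order $o(n)$, and vanishing approximation, optimization and ranking terms. We give a simpler proof of the full theorem. The inequality between arithmetic and geometric means bounds the expected square root of the likelihood ratio directly in terms of the $L^2$ error, and one use of Markov's inequality then gives consistency. The proof needs no population risk, uniform law of large numbers, concentration theorem or Kullback–Leibler divergence. The square-root device is classical. Applied here, it also shows that the lower bounds on densities and survival are needed only for the true distribution.

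## 1 Introduction

In a competing-risks study, each subject experiences at most one of several events, and follow-up may end before any event is seen. The aim is to estimate how the probability of each event accumulates over time, given covariates. M2M-FSurv (Anonymous, 2027) expands each cause-specific density in B-splines and predicts the coefficients with a neural network. Theorem 4.1 of that paper, which we call the source, establishes consistency for a constrained feedforward class whose ranking weight tends to zero.

The source proof works through the population risk. It proves that the empirical risk converges uniformly, deduces that the excess risk vanishes, and identifies the excess risk with a Kullback–Leibler divergence between observed-data laws. It then passes to Hellinger distance and finally to $L^2$ distance. We work with the likelihood ratio itself. The estimator's likelihood ratio against the truth is at least $e^{-o_P(n)}$. With high probability, the ratios of all candidates at a fixed distance from the truth are exponentially small. The estimator therefore cannot be one of those candidates.

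This paper makes two contributions. First, it proves both conclusions of the source theorem under the source's six assumptions, using only elementary inequalities. Second, it records two by-products. The candidates' densities and survival functions need not be bounded away from zero. Under the original assumptions, with a deterministic ranking weight and optimization tolerance, changing one line of the proof gives a rate.

## 2 Related Work

**Theory for Neural Survival Models.** The source takes its network classes from Zhong et al. (2021), and its ranking loss has the form used in DeepHit (Lee et al., 2018). Wu et al. (2023) and Boulitsakis Logothetis et al. (2026) obtain Hellinger rates for other neural survival models from general sieve theory. The source contains the only earlier proof of the present theorem that we know of. We keep three of its elementary ingredients: the partition-of-unity bound, the boundedness of the ranking loss, and the passage from densities to cumulative functions by Cauchy–Schwarz. Our inequality (8) is its pointwise comparison of densities with their square roots, rearranged.

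**Sieve Maximum Likelihood.** Covering a model by finitely many likelihood envelopes goes back to Wald (1949), and to Geman & Hwang (1982) for sieves. Wong & Shen (1995) obtain rates from bracketing integrals, and Kaji (2026) weakens the likelihood-ratio conditions in theorems of this type. These rate theorems rest on chaining or maximal inequalities. We do not invoke them.

**Square Roots of Likelihood Ratios.** The closest earlier method applies Markov's inequality to a fractional power of the likelihood ratio (Chernoff, 1952). Barron & Cover (1991) and Zhang (2006) develop it for complexity-penalized density estimation, and Ge et al. (2024) use it with one-sided brackets. The probabilistic step of our proof is this known device. Our contribution is to apply it directly to the censored, penalized problem. Conditioning on the censoring time puts the target $L^2$ error in the exponent, so no intermediate convergence result in another distance is needed.

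## 3 Methodology

### 3.1 Problem Formulation

Let $W\in\mathcal W\subseteq[0,1]^p$ be the covariates, $T\ge0$ the event time, $J\in\{1,\dots,K\}$ the cause, and $C\ge0$ the censoring time. Fix a horizon $\tau>0$ and put $U=\min(C,\tau)$. An observation is $O=(W,Y,D)$, where

$$
(Y,D)=\begin{cases}(T,J),&T\le U,\\ (U,0),&T>U.\end{cases}
$$

For a vector $f=(f_1,\dots,f_K)$ of functions on $[0,\tau]\times\mathcal W$, write

$$
F_{f,k}(t\mid w)=\int_0^t f_k(u\mid w)\,du,\qquad S_f=1-\sum_{k=1}^K F_{f,k}.
$$

Call $f$ *valid* if all $f_k\ge0$ and $S_f\ge0$. The true vector $f_0$ satisfies $F_{f_0,k}(t\mid w)=P(T\le t,J=k\mid W=w)$. We abbreviate its cumulative incidence and survival functions to $F_{0k}$ and $S_0$. Error is measured by

$$
d^2(f,f_0)=E_W\sum_{k=1}^K\int_0^\tau\{f_k(t\mid W)-f_{0k}(t\mid W)\}^2\,dt,
$$

where $E_W$ integrates over the covariate law with $f$ held fixed.

### 3.2 Model Description

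Let $\theta_{M_n}(t)$ be a vector of $M_n$ nonnegative B-splines that sum to one. A network $g=(g_1,\dots,g_K)$ with $g_k(w)\in\mathbb R^{M_n}$ defines

$$
f_{g,k}(t\mid w)=\theta_{M_n}(t)^\top g_k(w).
$$

The candidates form the class $\mathcal F_n=\{f_g:g\in\mathcal G_n^{\rm adm}\}$. The admissible networks $\mathcal G_n^{\rm adm}$ are specified in Appendix A.1.

### 3.3 Loss Function

The likelihood of one observation is $p_f(O)=f_D(Y\mid W)$ if $D\ne0$, and $p_f(O)=S_f(Y\mid W)$ if $D=0$. With the convention $-\log0=+\infty$, the two losses are

$$
\widehat R_n(f)=-\frac1n\sum_{i=1}^n\log p_f(O_i),
$$

$$
\widehat Q_n(f)=\frac1{n(n-1)}\sum_{k=1}^K\alpha_k\sum_{i\ne j}\mathbf 1(D_i=k,\,Y_i<Y_j)\,
e^{-\{F_{f,k}(Y_i\mid W_i)-F_{f,k}(Y_i\mid W_j)\}/\rho_n}.
$$

The estimator is any measurable $\widehat f_n\in\mathcal F_n$ such that, for a tolerance $\varepsilon_n\ge0$,

$$
\widehat R_n(\widehat f_n)+\lambda_n\widehat Q_n(\widehat f_n)
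\le\inf_{f\in\mathcal F_n}\{\widehat R_n(f)+\lambda_n\widehat Q_n(f)\}+\varepsilon_n. \tag{1}
$$

Its cumulative incidence and survival functions are denoted by $\widehat F_{nk}$ and $\widehat S_n$.

## 4 Theoretical Analysis

Assumptions 1–6, listed in Appendix A.2, are those of the source. They provide a uniform approximation error $\Delta_n\to0$ and a covering number $N_n$ at radius $1/n$ with $\log N_n=o(n)$.

### 4.1 Consistency Results

**Theorem 4.1 (Consistency).** *Under Assumptions 1–6, every estimator satisfying (1) obeys*

$$
d(\widehat f_n,f_0)\xrightarrow{P}0 \tag{2}
$$

*and*

$$
E_W\left[\sum_{k=1}^K\sup_{t\in[0,\tau]}|\widehat F_{nk}(t\mid W)-F_{0k}(t\mid W)|^2
+\sup_{t\in[0,\tau]}|\widehat S_n(t\mid W)-S_0(t\mid W)|^2\right]\xrightarrow{P}0. \tag{3}
$$

*Both conclusions remain true when Assumption 2 is weakened to Assumption 2′, which imposes positive lower bounds only on the true distribution.*

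The statement under Assumptions 1–6 is the source's theorem. Appendix A.3 proves both versions at once.

**Corollary 4.2 (Rate).** *Under Assumptions 1–6, with $\lambda_n$ and $\varepsilon_n$ deterministic, $d^2(\widehat f_n,f_0)$ and the left side of (3) are both*

$$
O_P\!\left(\frac{1+\log N_n}{n}+\Delta_n+\lambda_n+\varepsilon_n\right).
$$

### 4.2 Comparison with the Original Proof

The central estimate is

$$
E\sqrt{p_f(O)/p_{f_0}(O)}\le1-\frac{g_*}{8b}\,d^2(f,f_0), \tag{4}
$$

where $b$ bounds the densities from above and $g_*$ bounds the follow-up probability from below. It does two jobs that the source treats separately. It distinguishes $f$ from $f_0$ in the distance of the theorem, and its $n$th power gives the exponential decay needed to sum over $e^{o(n)}$ candidates. Table 1 lists the resulting changes.

**Table 1: Steps of the source proof and their replacements.**

| Source proof | Present proof |
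|---|---|
| Convergence of the approximant's population risk | Pointwise lower bound on its likelihood ratio |
| Bounded Lipschitz losses, a concentration inequality, and uniform convergence over $\mathcal F_n$ | Markov's inequality for one finite sum |
| Transfer from empirical to population excess risk | Not needed |
| Observed-data law of each candidate, and the identity between excess risk and Kullback–Leibler divergence | Not needed |
| Comparison of Kullback–Leibler and Hellinger distances | Not needed |
| Comparison of Hellinger distance with $d$ | Direct calculation of (4) |

## 5 Conclusion

Under the source's assumptions, consistency of the feedforward B-spline estimator follows from one conditional expectation and one use of Markov's inequality. The argument never bounds the log-likelihood uniformly over the class, so it also allows candidates that vanish.

**Limitations.** As in the source, the approximation and covering conditions are assumed. We do not verify them for the implemented attention architecture, and we do not treat a fixed positive ranking weight. We make no claim that the rate in Corollary 4.2 is optimal.

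## A Appendix

### A.1 Neural Function Classes

Consider feedforward ReLU networks $g:\mathcal W\to\mathbb R^{KM_n}$ whose depth, widths and sparsity budget are prescribed for each $n$. Their weights and biases lie in $[-1,1]$, and their outputs are bounded by a fixed constant. The class $\mathcal G_n^{\rm adm}$ consists of those networks that have nonnegative outputs and for which $f_g$ meets the conditions on candidates in Assumption 2. When Assumption 2′ is used instead, admissibility and Assumptions 4–5 refer to its weaker conditions.

For any vector of functions, $\|\cdot\|_\infty$ is the supremum of the absolute value over all coordinates and arguments.

### A.2 Assumptions

**Assumption 1.** The sample $O_1,\dots,O_n$ is iid. Given $W$, the censoring time $C$ is independent of $(T,J)$, and the event-time law is absolutely continuous on $[0,\tau]$. For some $g_*>0$, we have $P(C\ge t\mid W=w)\ge g_*$ for all $t\in[0,\tau]$ and almost all $w$.

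**Assumption 2.** There are constants $0<a<b<\infty$ and $s_*>0$, not depending on $n$, such that $a\le f_k\le b$ and $S_f(\tau\mid w)\ge s_*$ for all $f\in\mathcal F_n\cup\{f_0\}$.

**Assumption 3.** For some $C_{\rm sp},\beta>0$, there are maps $c_M^\star:\mathcal W\to\mathbb R^{KM}$ with

$$
\max_k\sup_{t,w}|f_{0k}(t\mid w)-\theta_M(t)^\top c^\star_{M,k}(w)|\le C_{\rm sp}M^{-\beta}.
$$

The source also requires the coordinates of $c_M^\star$ to lie in a composite Hölder class. We do not use that requirement.

**Assumption 4.** There are $g_n^\star\in\mathcal G_n^{\rm adm}$ with $\|g_n^\star-c^\star_{M_n}\|_\infty\le\eta_n$, where $\eta_n\to0$ and $M_n\to\infty$. We write $\Delta_n=\eta_n+C_{\rm sp}M_n^{-\beta}$.

**Assumption 5.** The classes and bases are nonrandom. The number $N_n$ of $\|\cdot\|_\infty$-balls of radius $1/n$ needed to cover $\mathcal G_n^{\rm adm}$ satisfies $\log N_n=o(n)$.

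**Assumption 6.** The number $K$ is fixed, $0\le\alpha_k\le\bar\alpha$, and $\rho_n\ge\rho_*>0$. The nonnegative, possibly random quantities $\lambda_n$ and $\varepsilon_n$ tend to zero in probability.

The proof of Theorem 4.1 uses only the following consequence of Assumption 2.

**Assumption 2′.** The true vector $f_0$ satisfies the bounds of Assumption 2. Each $f\in\mathcal F_n$ is valid and has $f_k\le b$ for all $k$.

### A.3 Proof of Theorem 4.1

Put $r_f=p_f/p_{f_0}$ and $L=\max(1/a,\,K\tau/s_*)$. Since $f_{0k}\ge a$, $S_0\ge s_*$ and $|S_f-S_h|\le K\tau\|f-h\|_\infty$, we have

$$
|r_f-r_h|\le L\|f-h\|_\infty. \tag{5}
$$

The splines are nonnegative and sum to one, so passing from coefficients to densities does not increase uniform distances. By Assumptions 3–5, the candidate $f_n^\star=f_{g_n^\star}$ therefore satisfies

$$
\|f_n^\star-f_0\|_\infty\le\Delta_n, \tag{6}
$$

and $\mathcal F_n$ is a union of $N_n$ nonrandom cells of uniform diameter at most $2/n$. Take $n\ge2$ large enough that $L\Delta_n<1$.

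**Step 1: The estimator's likelihood ratio is not exponentially small.** By (5) and (6), $r_{f_n^\star}\ge1-L\Delta_n$. Each pair $(i,j)$ contributes to $\widehat Q_n$ for at most one cause, and cumulative incidences lie in $[0,1]$. Hence $0\le\widehat Q_n\le\bar\alpha e^{1/\rho_*}$ on $\mathcal F_n$. Comparing $\widehat f_n$ with $f_n^\star$ in (1) and subtracting $\widehat R_n(f_0)$ gives

$$
-\frac1n\sum_{i=1}^n\log r_{\widehat f_n}(O_i)
\le\xi_n:=-\log(1-L\Delta_n)+\bar\alpha e^{1/\rho_*}\lambda_n+\varepsilon_n,
\qquad \xi_n\xrightarrow{P}0. \tag{7}
$$

**Step 2: Proof of (4).** For $x,y\in[0,b]$ we have $(x-y)^2\le4b(\sqrt x-\sqrt y)^2$, that is,

$$
\sqrt{xy}\le\frac{x+y}2-\frac{(x-y)^2}{8b}. \tag{8}
$$

Fix $f\in\mathcal F_n$ and condition on $(W,C)$, suppressing $W$ in the notation. By Assumption 1, an event of type $k$ is observed at $t\le U$ with density $f_{0k}(t)$, and no event is observed with probability $S_0(U)$. Thus

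$$
\begin{aligned}
E\left[\sqrt{r_f(O)}\,\middle|\,W,C\right]
&=\sum_k\int_0^U\sqrt{f_kf_{0k}}\,dt+\sqrt{S_f(U)S_0(U)}\\
&\le1-\frac1{8b}\sum_k\int_0^\tau\mathbf 1(C\ge t)\,(f_k-f_{0k})^2\,dt.
\end{aligned}
$$

Here we applied (8) under the integrals and $\sqrt{xy}\le(x+y)/2$ to the last term. The arithmetic means add up to one because $\sum_k\int_0^Uf_k\,dt+S_f(U)=1$, and likewise for $f_0$. Taking expectations and using $P(C\ge t\mid W)\ge g_*$ proves (4).

**Step 3: Markov's inequality.** Fix $\delta>0$ and put $\gamma=g_*\delta^2/(8b)$. From each cell that contains some $h$ with $d(h,f_0)\ge\delta$, choose one such $h$. This gives a nonrandom set $H_n$ of at most $N_n$ candidates. Define

$$
Z_n=\sum_{h\in H_n}\prod_{i=1}^n\sqrt{r_h(O_i)+2L/n}.
$$

By (4) and $\sqrt{x+y}\le\sqrt x+\sqrt y$, each factor has mean at most

$$
1-\gamma+\sqrt{2L/n}\le e^{-\gamma+\sqrt{2L/n}}. \tag{9}
$$

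The factors in each product are independent, so $EZ_n\le N_ne^{-n\gamma+\sqrt{2Ln}}$.

Suppose that $d(\widehat f_n,f_0)\ge\delta$ and $\xi_n\le\gamma$. Then $\widehat f_n$ shares a cell with some $h\in H_n$, and (5) gives $r_{\widehat f_n}\le r_h+2L/n$. By (7),

$$
Z_n\ge\prod_{i=1}^n\sqrt{r_{\widehat f_n}(O_i)}\ge e^{-n\gamma/2}.
$$

Markov's inequality now yields

$$
P\{d(\widehat f_n,f_0)\ge\delta\}\le P(\xi_n>\gamma)+N_n\,e^{\sqrt{2Ln}-n\gamma/2}. \tag{10}
$$

The first term tends to zero by (7), and the second because $\log N_n=o(n)$. This proves (2).

**Step 4: Cumulative incidence and survival.** Let

$$
V(w)=\sum_k\int_0^\tau|\widehat f_{nk}(t\mid w)-f_{0k}(t\mid w)|\,dt.
$$

Both $\sum_k\sup_t|\widehat F_{nk}-F_{0k}|$ and $\sup_t|\widehat S_n-S_0|$ are at most $V$. The left side of (3) is therefore at most $2E_WV^2$. By Cauchy–Schwarz,

$$
2E_WV^2\le2K\tau\,d^2(\widehat f_n,f_0). \tag{11}
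$$

This proves (3). ∎

### A.4 Proof of Corollary 4.2

Under Assumption 2, every candidate satisfies $r_h\ge m:=\min(a/b,s_*)$. Hence

$$
\sqrt{r_h+2L/n}\le\sqrt{r_h}+\frac{L}{n\sqrt m}.
$$

Using this bound in (9) replaces $\sqrt{2Ln}$ by $L/\sqrt m$ in (10), for every $\delta>0$. The quantity $\xi_n$ is now nonrandom. Given $x>0$, we may therefore choose $\delta$ so that

$$
\gamma=\xi_n+\frac2n\left(\log N_n+\frac L{\sqrt m}+x\right).
$$

The first term of (10) vanishes, and the second equals $e^{-x}$. Thus $d^2(\widehat f_n,f_0)\le8b\gamma/g_*$ with probability at least $1-e^{-x}$. Since $\xi_n=O(\Delta_n+\lambda_n+\varepsilon_n)$, this gives the stated rate for $d^2$, and (11) gives it for the left side of (3). ∎
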